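\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{\bf Multi-Armed Bandits with Reactively Arriving Arms: Level Search, Dynamic Regret, and Rate-Optimal Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic bandits in which new arms keep arriving and each pull is compared with the best arm then present. For $K$ arms and $T$ pulls, Zheng, Xu and Yang (2026) obtain regret $O(\sqrt{KT\log K})$ with exogenous arrivals, two conditions on the evolution of the gaps, and prior knowledge of the size of the experiment. We give a deterministic policy with no inputs whose regret is $O(\sqrt{KT})$ without either condition. The bound holds even if an adversary who watches the experiment chooses the arrival times, the reward laws of the new arms, and the stopping time. The same policy satisfies a logarithmic bound in the realized gaps, and its regret is within a constant factor of the expected minimax regret of the realized arrival schedule. Against such an adversary, the usual index policies, including MOSS, have regret $\Omega(\sqrt{KT\log K})$, and so does every policy that retains only a bounded number of arms.
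\end{abstract}

\section{Introduction}

The options in a long experiment are often produced while it runs, and in response to it. A sponsor releases a second-generation treatment once the first has shown promise, and a design team stops submitting variants after a disappointing test. In such cases the timing and the quality of new options depend on the same noisy outcomes that guide the allocation.

We study this feedback in the \textbf{multi-armed bandit problem with arriving arms} (MAB-AA) of \citet{zheng}, where arms stay available after they arrive and regret is measured against the best arm present. The main result of that paper, its Theorem~2, gives a gap-dependent bound for the elimination procedure UCB-AA and the rate $\sqrt{KT\log K}$, with $T$ the expected number of pulls. It assumes \emph{gap stability} and \emph{cumulative jump control}, both of which restrict how the benchmark may rise. The procedure must be told the number of rounds and a bound on the number of arms; its version for unknown horizons has rate $\sqrt{KT\log T}$. Arrivals are taken to be exogenous.

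\citet{zheng} identify two difficulties: new arms are less well known than incumbents, and the benchmark drifts. Reactive arrivals add a third, which we call \emph{benchmark selection}. The environment can keep supplying better arms until one of them is unlucky in its early pulls, and then stop improving. For the rest of the experiment, the best arm is one that was selected for being underestimated.

Several neighboring models have been studied. Sleeping bandits allow arbitrary availability, and the algorithm of \citet{kleinberg} has regret $O(\sqrt{KT\log T})$ for stochastic rewards with no condition on the gaps. The sleeping-bandit bounds of \citet{nguyen} compare the learner with one arm at a time rather than with a changing best arm. Ballooning bandits \citep{ghalme,qi} admit a new arm at every step and rely on early arrival of the best arm or on similarity between arms. \citet{mourtada} treat a growing set of experts under full information.

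For a fixed set of arms, MOSS attains the rate $\sqrt{KT}$ \citep{audibert}, also with an unknown horizon \citep{degenne}, and \citet{lattimore15} attains it together with an order-optimal gap-dependent bound. These analyses accept that the best arm is underestimated with constant probability, and they use the fact that its identity does not depend on the rewards. That fact survives exogenous arrivals but not benchmark selection. To our knowledge, no published bound of order $\sqrt{KT}$ covers reactive arrivals.

Our method has two parts. The first is a screening rule of elimination type \citep{evendar,auerortner}, with confidence widths in the style of \citet{lai}. The second, and the main new device, is a \emph{level search}. It reconsiders a dismissed arm when play has stalled at one reward level for long enough, relative to the number of \emph{earlier} arms near that level. A budget decides which part acts, following the idea of balancing putative regret bounds in model selection \citep{abbasi,cutkosky}. We call the resulting policy \textbf{Level Search for Arriving Arms (LS-AA)}.

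We make three contributions. First, LS-AA attains the rate $\sqrt{KT}$ under reactive arrivals and reactive stopping, with no gap conditions and no prior knowledge. Second, the same policy attains the smaller of a schedule-dependent and a gap-dependent bound, both evaluated on the realized instance. Third, we show that under reactive arrivals the factor $\sqrt{\log K}$ is unavoidable for standard index policies and for elimination with a bounded active set.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:alg} describes LS-AA and states its guarantees, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material that follows the references.

\section{Multi-Armed Bandit Problem with Reactive Arrivals}\label{sec:problem}

\subsection{Problem Formulation}

At each time $t=1,2,\dots$, the environment sees the whole past, including the learner's past choices, and may use private randomness. It either ends the experiment or adds finitely many arms, possibly none; at $t=1$ it adds at least one. Each new arm $i$ receives a law $P_i$ on $[0,1]$ with mean $r_i$, which never changes afterwards. Arms are numbered in order of arrival. We write $\tau_i$ for the arrival time of arm $i$ and $K_t$ for the number of arms present at time $t$.

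The learner sees $K_t$, pulls an arm $I_t\le K_t$, and observes a fresh draw from $P_{I_t}$. The total number of pulls $T$ is assumed finite almost surely. With $r^*(t)=\max_{i\le K_t}r_i$, the dynamic regret is
\[
R_T=\sum_{t=1}^T\bigl(r^*(t)-r_{I_t}\bigr).
\]
The \emph{leader} $i^*(t)$ is the first arm with mean $r^*(t)$. We call any environment of this kind \emph{reactive}. It is \emph{exogenous} if the horizon, the arrival times and the laws are fixed in advance. Arms released at the data-dependent round boundaries of an algorithm, as in Examples~2 and~3 of \citet{zheng}, also form a reactive environment.

Throughout, $C,C_0,C_1$ are absolute constants, $C$ may change from line to line, and $\log_+x=\max\{0,\log x\}$.

\subsection{Main Statistical Challenges}

\textbf{Arrival pressure.} Put $K_0=1$, so that the first arm is not counted as an arrival. Define the peak arrival rate, the target resolution and its running sum by
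\[
\rho_t=\max_{0\le s<t}\frac{K_t-K_s}{t-s},\qquad
\alpha_t=\min\{1,\sqrt{\rho_t}\},\qquad
\Phi_t=\sum_{s=1}^t\alpha_s .
\]
All three are known before the $t$th pull. With $K$ arms present from the start, $\rho_t=(K-1)/t$.

\textbf{Moving gaps.} For $t\ge\tau_i$ let $\gamma_i(t)=|r_i-\max_{j\le K_t,\,j\ne i}r_j|$, with $\gamma_1(t)=1$ if $K_t=1$. This is the usual gap for an arm other than the leader, and the margin over the runner-up for the leader. For tolerances $\lambda=(\lambda_1,\dots,\lambda_T)\in(0,1]^T$, set
\[
g_i(\lambda)=\min_{\tau_i\le t\le T}\max\{\lambda_t,\gamma_i(t)\},\qquad
\psi_T(g)=\frac{2+\log_+(Tg^2)}{g}.
\]
The function $\psi_T$ is nonincreasing. The gap complexity of the realized instance is
\[
\Gamma_T=\inf_{\lambda}\Bigl\{\sum_{t=1}^T\lambda_t+\sum_{i=1}^{K_T}\psi_T\bigl(g_i(\lambda)\bigr)\Bigr\}.
\]
In a reactive environment both $\Phi_T$ and $\Gamma_T$ are random.

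\textbf{Benchmark selection.} Informally, regret $\sqrt{KT}$ allows about $T/K$ pulls for each nearly optimal arm. Among $K$ successive leaders, one will then be underestimated by about $\sqrt{(K/T)\log K}$, and the environment can make that one the last. Raising the confidence level of every arm prevents this, but costs the same factor $\sqrt{\log K}$ in exploration. Extra samples must therefore go only to selected arms.

\section{Level Search for Arriving Arms (LS-AA) Algorithm}\label{sec:alg}

\subsection{Algorithm Description}

LS-AA screens the arms as long as the accumulated screening cost does not exceed $\Phi_t$. Otherwise it hands the pull to a level search at resolution about $\alpha_t$. There is one level search for each $\epsilon\in\{2^{-1},2^{-2},\dots\}$. The screening rule and each level search keep their own samples and do not share them.

\begin{algorithm}[ht]
\caption{Level Search for Arriving Arms (LS-AA)}\label{alg}
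\begin{algorithmic}[1]
\State $B\gets0$
\For{$t=1,2,\dots$}
\State Observe $K_t$; compute $\alpha_t$, $\Phi_t$ and the plausible set $\mathcal C_t$
\If{$|\mathcal C_t|=1$}
\State Pull the arm in $\mathcal C_t$ and record nothing \Comment{Stage I, free pull}
\ElsIf{$B\le\Phi_t$}
\State Let $i$ be the first arm of largest width $w_i$ in $\mathcal C_t$
\State $B\gets B+w_i$; pull $i$ and record the reward \Comment{Stage I, screening pull}
\ElsIf{$\alpha_t=1$}
\State Pull arm $1$ and record nothing \Comment{Stage II}
\Else
\State Call $\textsc{Level}(\epsilon)$ for the power of two $\epsilon\in(\alpha_t/2,\alpha_t]$ \Comment{Stage II}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Stage I: Screening under a budget}

Let $n_j$ be the number of screening pulls of arm $j$ before time $t$, and let $\hat r_j$ be their average reward. Define
\[
w_j=\min\Bigl\{1,\,8\sqrt{\log(et/n_j)/n_j}\Bigr\},\qquad
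\UCB_j=\hat r_j+w_j,\qquad \LCB_j=\hat r_j-w_j,
\]
with $\hat r_j=0$ and $w_j=1$ if $n_j=0$. The plausible set is
\[
\mathcal C_t=\bigl\{j\le K_t:\UCB_j\ge\max\nolimits_{i\le K_t}\LCB_i\bigr\}.
\]
It is recomputed at every time, so no exclusion is permanent. We write $B_t$ for the value of $B$ after time $t$.

\subsubsection{Stage II: Level search at a fixed resolution}

The procedure $\textsc{Level}(\epsilon)$ works with the levels $k=0,1,\dots,1/\epsilon$, where level $k$ stands for the reward $k\epsilon$. Here $n_j$ and $\hat r_j$ refer to its own samples, and $N_k$ counts its earlier calls that selected level $k$, with $N_{-1}=0$.

If an arm present has $n_j=0$, the procedure pulls the first such arm and selects no level. Otherwise, for each level $k$, it scans the arms in order of arrival. With $D_j=k-\hat r_j/\epsilon$, arm $j$ is \emph{dismissed at level $k$} if
\begin{equation}\label{eq:dismiss}
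D_j\ge1\quad\text{and}\quad
n_j\epsilon^2D_j^{3/2}\ \ge\ \ell_j:=\max\Bigl\{1,\Bigl(\frac{\epsilon^2N_{k-1}}{G_j}\Bigr)^{1/16}\Bigr\},
\qquad G_j:=\sum_{j'\le j}D_{j'}^{-2}.
\end{equation}
The scan stops at the first arm that is not dismissed, which is the \emph{candidate} of level $k$. The procedure selects the highest level that has a candidate and pulls that candidate. Level $0$ always has one.

The quantity $G_j$ is a soft count of the arms up to $j$ that lie near level $k$. When play stalls at level $k-1$, the thresholds $\ell_j$ at level $k$ rise, and they rise first for the earliest arms. Later arrivals do not enter $G_j$, so the environment cannot hide an unlucky leader behind a crowd of new arms.

\subsection{Regret Decomposition}

Write $R_T=R_T^{\mathrm I}+R_T^{\mathrm{II}}$ according to the stage that makes each pull. We bound the expectations of both terms by a multiple of $\E B_T$, and then bound $\E B_T$. The following deterministic lemma connects the budget with the number of arms.

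\begin{lemma}[Peak arrival rate]\label{lem:rate}
For every arrival schedule and every $m\ge1$, with $\max\varnothing=0$,
\[
\sum_{i=2}^{K_m}\max\bigl\{1/\alpha_t:\tau_i\le t\le m,\ \alpha_t<1\bigr\}
\ \le\ \Phi_m\ \le\ 2\sqrt{(K_m-1)m}.
\]
\end{lemma}

By the left inequality, the budget pays for examining each arm at the finest resolution ever requested while it is present.

\subsection{Upper Bound for the Level-Search Regret}

\begin{proposition}[Fixed resolution]\label{prop:level}
Fix $\epsilon$. Let $S_\epsilon$ be the number of calls to $\textsc{Level}(\epsilon)$ and $K^{(\epsilon)}$ the number of arms present at its last call, with $K^{(\epsilon)}=0$ if it is never called. In every reactive environment, the expected regret of these calls is at most
\[
C\,\E\bigl[\epsilon S_\epsilon+K^{(\epsilon)}/\epsilon\bigr].
\]
\end{proposition}

Proposition~\ref{prop:level} is where benchmark selection is handled. The time for which a leader can be overlooked is bounded in terms of its own noise and the number of earlier arms near its level. This bound does not depend on what the environment does after the leader arrives. Since the benchmark never falls, each reward level is reached for the first time only once, and the bounds add up to a constant multiple of the number of arms.

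\subsection{Control of the Screening Regret}

\begin{proposition}[Screening cost]\label{prop:screen}
In every reactive environment,
\[
\E R_T^{\mathrm I}\le C\,\E B_T
\qquad\text{and}\qquad
\E B_T\le C\,\E\min\{\Phi_T,\Gamma_T\}.
\]
\end{proposition}

The intervals of Stage I are too narrow for a union bound over arms and times. The proof shows instead that the total amount by which they miss the true means is, in expectation, at most a constant multiple of $B_T$.

\subsection{General regret bound}

\begin{theorem}[General regret bound]\label{thm:main}
There is an absolute constant $C$ such that, in every reactive environment, LS-AA satisfies
\[
\E R_T\ \le\ C\,\E\min\{\Phi_T,\Gamma_T\}.
\]
In particular,
\[
\E R_T\ \le\ 2C\,\E\sqrt{(K_T-1)T}\ \le\ 2C\sqrt{\E K_T\cdot\E T}.
\]
\end{theorem}

Like Theorem~2 of \citet{zheng}, this is a bound at a random horizon. It removes the factor $\sqrt{\log K}$, both assumptions and both inputs of that theorem, and it allows the environment to react. At deterministic horizons the regret is sublinear whenever $\E K_T=o(T)$. The gap-dependent part has the following simpler consequence.

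\begin{corollary}\label{cor:gap}
For $i\le K_T$ with $i\ne i^*(T)$, let $\Delta_i=r^*(t)-r_i$ at the first time $t\ge\tau_i$ at which $i$ is not the leader. For every $\lambda\in[0,1]$, with $\psi_T(0)=\infty$,
\[
\E R_T\le C\,\E\Bigl[\lambda T+\sum_{i\ne i^*(T)}\psi_T\bigl(\max\{\lambda,\Delta_i\}\bigr)\Bigr].
\]
\end{corollary}

Once an arm has fallen behind, later jumps of the benchmark do not increase its term, however large they are. With no arrivals and a unique best arm, the bound has the familiar order $\sum_i(1+\log_+(T\Delta_i^2))/\Delta_i$. The gap-dependent sum of \citet{zheng} is indexed by the rounds of UCB-AA, so we do not claim a term-by-term comparison with it.

\begin{example}[A late batch]
Suppose that two arms are present at time $1$ and $k$ more arrive at time $T-H+1$, with laws chosen after seeing the data. Then $\rho_t\le1/t+k/(t-T+H)$ for $t>T-H$, and $\rho_t=1/t$ before. Hence $\E R_T\le C(\sqrt T+\sqrt{kH})$, although the policy knows none of $k$, $H$ and $T$.
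\end{example}

\section{Lower Bounds for Three Classes of Policies}\label{sec:lower}

We first check that $\Phi_T$ cannot be improved by any policy. We then show that two natural classes of policies cannot attain Theorem~\ref{thm:main}. In all three results the horizon and the arrival times are deterministic and known to the learner. In the last two, only the laws of the new arms react.

\subsection{Arbitrary Policies}

The following calibration applies the classical construction of \citet{auer02} at several time scales.

\begin{theorem}[Fixed schedule]\label{thm:schedule}
For every horizon $T$, arrival schedule and policy, there is an exogenous Bernoulli instance with that schedule on which $\E R_T\ge\Phi_T/800$.
\end{theorem}

Let $\mathcal R^*(K_1,\dots,K_T)$ be the minimax regret when the schedule is announced in advance and the laws are exogenous. Theorems~\ref{thm:main} and~\ref{thm:schedule} show that LS-AA satisfies
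\[
\E R_T\le C\,\E\,\mathcal R^*(K_1,\dots,K_T)
\]
in every reactive environment. Reaction, an unknown schedule and an unknown horizon therefore cost only a constant factor in total.

\subsection{Elimination with a Compact Active Set}

Divide the horizon into $J$ blocks of equal length, and let $2s$ arms arrive at the start of each, so that $K=2sJ$. A policy \emph{retains at most $s$ arms} if, at the end of every block, it names at most $s$ of the arms present and never pulls the others again.

\begin{theorem}[Cost of permanent elimination]\label{thm:elim}
Let $J\ge32$ be even and $T\ge KJ^2\log J$. For every policy that retains at most $s$ arms, some reactive environment with this schedule gives
\[
\E R_T\ \ge\ \tfrac1{20}\sqrt{KT\log\bigl(K/(2s)\bigr)}.
\]
\end{theorem}

A small active set is one of the design aims of \citet{zheng}. UCB-AA imposes no fixed cap, so Theorem~\ref{thm:elim} concerns that aim rather than that algorithm. Under reactive arrivals, even a cap of $\sqrt K$ arms forces the rate $\sqrt{KT\log K}$.

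\subsection{Index Policies}

Now let two arms arrive at the start of each of $J$ blocks of length $2n_0$, so that $K=2J$ and $T=Kn_0$. A \emph{regular index policy} pulls an arm maximizing $\hat r_i+\sqrt{f_t(n_i)/n_i}$. Here $n_i$ and $\hat r_i$ use all earlier pulls, and the index is infinite if $n_i=0$. The deterministic function $f_t(n)\ge0$ may depend on the horizon and the schedule. It must be nonincreasing in $n$ and satisfy
\[
1+f_s(n)\le4\bigl(1+f_t(n)\bigr)\qquad\text{for all }s,t\in(T/2,T].
\]
This covers $f_t(n)=2\log t$ and $f_t(n)=\log_+(T/(K_tn))$, which are the Growing UCB1 and Growing MOSS baselines of \citet{zheng}. It also covers the anytime choice $\log_+(t/(K_tn))$.

\begin{theorem}[Cost of a fixed index]\label{thm:index}
Let $J$ be even and sufficiently large, and let $n_0$ be sufficiently large in terms of $J$. For every regular index policy, some reactive environment with this schedule gives
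\[
\E R_T\ \ge\ \tfrac1{96}\sqrt{KT\log(K/2)}.
\]
\end{theorem}

Thus no retuning of MOSS within this class yields Theorem~\ref{thm:main}. The threshold in \eqref{eq:dismiss} lies outside the class because it depends on the levels at which play has taken place and on the estimates of other arms.

\section{Discussion}\label{sec:disc}

The dynamic regret of MAB-AA has worst-case order $\sqrt{KT}$ for $2\le K\le T$, whether or not the arrivals react to the experiment. One policy attains this rate without inputs, together with a logarithmic gap-dependent bound. Reaction does change which methods are optimal, since regular indices and capped elimination both lose a factor $\sqrt{\log K}$.

These results concern rates. The constant in Theorem~\ref{thm:main} comes from high moments and is very large, the exponents in \eqref{eq:dismiss} were chosen to keep the proof short, and we report no simulations. A version that shares samples between its components would be of more practical value. We also leave open whether a policy that retains $s$ arms can match Theorem~\ref{thm:elim}.

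\appendix
\section*{Supplementary Material}

\section{Proofs for Section~\ref{sec:alg}}

\subsection{Reward tables and concentration}\label{app:tables}

We use the reward-table construction \citep[Chapter~4]{book}. Give each arm one sequence of independent uniform variables for its screening pulls, one for each level search, and one for its unrecorded pulls. The $n$th pull of a given kind returns the $P_i$-quantile of the $n$th variable in the corresponding sequence. This produces the correct law for the interaction.

Fix one sequence of arm $i$ and an index $n$. Condition on the private randomness of the environment and on all uniform variables except entries $n,n+1,\dots$ of this sequence. The run is then determined up to and including the decision to read entry $n$, and it is determined entirely if that entry is never read. In particular, the conditioning determines whether arm $i$ arrives and, if it does, the laws $P_1,\dots,P_i$. The excluded entries then give conditionally i.i.d.\ rewards with law $P_i$. We refer to this property as \emph{freshness}.

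Let $Z_n$ be the centered partial sums of i.i.d.\ variables in $[0,1]$. By Hoeffding's lemma, $\exp(\eta Z_n-\eta^2n/8)$ is a supermartingale for every real $\eta$. Ville's inequality then gives, for $x,m>0$,
\begin{equation}\label{eq:hoeff}
\Prob\Bigl(\max_{n\le m}|Z_n|\ge x\sqrt m\Bigr)\le2e^{-2x^2},\qquad
\Prob\bigl(\exists n\ge m:|Z_n|\ge nx\bigr)\le2e^{-2mx^2}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:rate}}

For the right inequality we use the covering argument behind the one-sided Hardy--Littlewood inequality. Fix $x>0$. Take the last $t\le m$ with $\rho_t>x$, and an interval $(s,t]$ with $K_t-K_s>x(t-s)$. Repeat among the times up to $s$. The resulting intervals are disjoint and cover $\{t\le m:\rho_t>x\}$, so
\begin{equation}\label{eq:weak}
\#\{t\le m:\rho_t>x\}\le(K_m-1)/x .
\end{equation}
Hence $\Phi_m\le\int_0^\infty\min\{m,(K_m-1)/y^2\}\,dy=2\sqrt{(K_m-1)m}$.

For the left inequality, take the greatest convex minorant of the points $(t,K_t)$, $0\le t\le m$, as in isotonic regression. Let $[a,b]$ be a maximal linear piece and $\beta$ its slope. Exactly $K_b-K_a=\beta(b-a)$ arms $i\ge2$ arrive in $(a,b]$. By convexity $K_t-K_a\ge\beta(t-a)$, and so $\rho_t\ge\beta$, for every $t\in(a,m]$. If $\beta=0$ or $\beta\ge1$, the piece contributes nothing to the left side. Otherwise its arms contribute at most
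\[
\beta(b-a)/\sqrt\beta=(b-a)\sqrt\beta\le\sum_{a<t\le b}\alpha_t .
\]
Summing over the pieces completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:level}}

Write $S=S_\epsilon$ and $K'=K^{(\epsilon)}$. Sums over arms are restricted to $i\le K'$. Let $h_i=\lfloor r_i/\epsilon\rfloor$ be the \emph{cell} of arm $i$, and put $\br x=1+|x|$. We use
\[
\br{x+y}\le\br x\br y,\qquad \sum_{x\in\mathbb Z}\br x^{-2}<3 .
\]

\paragraph{Step 1: one noise variable for each arm.}
Let $\hat r_{i,n}$ be the mean of the first $n$ entries in the table of arm $i$ for $\textsc{Level}(\epsilon)$. Put $u=n\epsilon^2$ and $y=2|\hat r_{i,n}-r_i|/\epsilon$. Call $n$ \emph{misleading} if $y\ge1$ and $uy^{3/2}\ge1$. Let $\xi_i$ be the supremum of $uy^2$ over all misleading $n$, with $\xi_i=1$ if there is none. Then $\xi_i\ge1$, and for every $n$,
\begin{equation}\label{eq:noise}
y\ge1\ \Longrightarrow\ uy^{3/2}\le\xi_i,\qquad\qquad
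n\text{ misleading}\ \Longrightarrow\ y\le\xi_i^2 .
\end{equation}

Suppose that $\xi_i>x\ge1$. Then some misleading $n$ has $uy^2>x$, and $2^s\le y<2^{s+1}$ for an integer $s\ge0$. For this $n$,
\[
4^su\ge\max\{x/4,\,2^{(s-3)/2}\}\ge(x+2^{s/2})/8,\qquad |\hat r_{i,n}-r_i|\ge2^{s-1}\epsilon .
\]
For an i.i.d.\ table, the second inequality in \eqref{eq:hoeff} therefore gives
\[
\Prob(\xi_i>x)\le2e^{-x/16}\sum_{s\ge0}\exp(-2^{s/2}/16).
\]
So the $28$th moment of $\xi_i$ is bounded by an absolute constant.

Apply freshness to the whole of this table. The event $\{i\le K'\}$ says that $\textsc{Level}(\epsilon)$ is called while $i$ is present, and this is decided before the table is first read. On this event the conditioning also determines $h_1,\dots,h_i$ and $\xi_1,\dots,\xi_{i-1}$. For any nonnegative function $Y$ of these variables, it follows that
\begin{equation}\label{eq:wald}
\E\bigl[\one\{i\le K'\}\,\xi_i^{28}\,Y\bigr]\le C\,\E\bigl[\one\{i\le K'\}\,Y\bigr].
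\end{equation}

\paragraph{Step 2: dismissed arms.}
If arm $j$ is dismissed at level $k$, then
\begin{equation}\label{eq:compare}
\tfrac14\,\xi_j^{-4}\br{k-h_j}^{-2}\ \le\ D_j^{-2}\ \le\ 16\,\xi_j^4\br{k-h_j}^{-2}.
\end{equation}
To see this, let $d=k-r_j/\epsilon$ and evaluate $u,y$ at $n=n_j$. Then $|D_j-d|=y/2$ and $d\le k-h_j<d+1$. If $y<D_j$, then $D_j/2<d<3D_j/2$. This gives $D_j\le2\br{k-h_j}$ and $\br{k-h_j}\le2+3D_j/2\le4D_j$. If $y\ge D_j$, then $n_j$ is misleading by \eqref{eq:dismiss}. This gives $1\le D_j\le y\le\xi_j^2$ and $\br{k-h_j}\le2+D_j+y/2\le4\xi_j^2$. In both cases \eqref{eq:compare} follows.

\paragraph{Step 3: splitting the regret.}
The calls that select no level cost at most $K'$ in total. For any other call, let $k$ be the selected level, $i$ the pulled arm, $d=k-r_i/\epsilon$, and $h^*$ the largest cell among the arms present. Its regret is at most
\begin{equation}\label{eq:split}
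\epsilon(1+h^*-k+d)\le\epsilon\bigl(3+(h^*-k)_++d\,\one\{d\ge2\}\bigr).
\end{equation}
We bound the sums of the last two terms over these calls.

\paragraph{Step 4: the selected level is too low.}
Call arm $i$ a \emph{record} if $h_i>h_j$ for all $j<i$. Charge a call with $k<h^*$ to the first arm $i$ in cell $h^*$, which is a record. Level $k+1\le1/\epsilon$ has no candidate, so all arms present are dismissed there. At that level, arm $i$ satisfies
\[
y/2\ge(r_i-\hat r_i)/\epsilon\ge D_i+h_i-k-1\ge\max\{D_i,\,h_i-k\}.
\]
Hence $n_i$ is misleading, and \eqref{eq:dismiss} and \eqref{eq:noise} give
\[
h_i-k\le\xi_i^2,\qquad \ell_i\le uD_i^{3/2}\le\xi_i .
\]
Note that $\br{h_i-h_j}\le(h_i-k)\br{k+1-h_j}\le\xi_i^2\br{k+1-h_j}$. By \eqref{eq:compare} at level $k+1$,
\[
\epsilon^2N_k\le\xi_i^{16}G_i
\le16\,\xi_i^{20}\sum_{j\le i}\xi_j^4\br{h_i-h_j}^{-2}
\le16\,\xi_i^{24}Y_i,\qquad
Y_i:=1+\sum_{j<i}\xi_j^4\br{h_i-h_j}^{-2}.
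\]

Every such call increases $N_k$ by one. So at most $1+16\epsilon^{-2}\xi_i^{24}Y_i\le17\epsilon^{-2}\xi_i^{24}Y_i$ calls at level $k$ are charged to $i$. At most $\xi_i^2$ levels $k$ can occur, and each has $h_i-k\le\xi_i^2$. Therefore
\[
\sum_{\text{calls}}(h^*-k)_+\le17\epsilon^{-2}\sum_{i\text{ record}}\xi_i^{28}Y_i .
\]
Distinct records lie in distinct cells, so $\sum_{i\text{ record}}Y_i\le K'+3\sum_j\xi_j^4$. Apply \eqref{eq:wald} first with $Y=Y_i\one\{i\text{ is a record}\}$ and then with $Y=1$. This yields
\begin{equation}\label{eq:low}
\E\sum_{\text{calls}}(h^*-k)_+\le C\epsilon^{-2}\,\E K'.
\end{equation}

\paragraph{Step 5: the pulled arm is below the selected level.}
Let $\bar N_k$ be the final value of $N_k$, and define
\[
Q_h=\epsilon^2\sum_{k=1}^{1/\epsilon}\bar N_{k-1}\br{k-h}^{-2},\qquad
W_i=\sum_{j\le i:\ h_j=h_i}\xi_j^{-4},\qquad
z_i=(Q_{h_i}/W_i)^{1/16}.
\]
Then $\sum_hQ_h\le3\epsilon^2S$. Consider a call that pulls $i$ at level $k$ with $d\ge2$, and evaluate $u,y$ at the current $n_i\ge1$. We claim that
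\begin{equation}\label{eq:claim}
u\,d^{5/4}\le L_i:=4\max\{\xi_i,z_i\}.
\end{equation}

If $y\ge d$, then $ud^{3/2}\le\xi_i$ by \eqref{eq:noise}, and the claim holds. Suppose that $y<d$. Then $1\le d/2<D_i<3d/2$. Since $i$ is not dismissed, $uD_i^{3/2}<\ell_i$. The lower bound in \eqref{eq:compare} holds for each $j<i$ because $j$ is dismissed, and it holds for $j=i$ because $D_i<3d/2\le2\br{k-h_i}$. Keeping only the arms in cell $h_i$ gives $G_i\ge\frac14\br{k-h_i}^{-2}W_i$. We also have $\epsilon^2N_{k-1}\le\br{k-h_i}^2Q_{h_i}$ and $\br{k-h_i}\le d+2\le2d$. Thus $\epsilon^2N_{k-1}/G_i\le64\,d^4z_i^{16}$, and
\[
ud^{3/2}\le2^{3/2}\ell_i\le2^{3/2}\,64^{1/16}\,d^{1/4}\max\{1,z_i\}\le4d^{1/4}\max\{1,z_i\}.
\]
This proves \eqref{eq:claim}.

Put $x=L_i/\epsilon^2$. By \eqref{eq:claim}, $n_i\le x$ and $d\le(x/n_i)^{4/5}$. Each value of $n_i$ occurs in at most one pull of arm $i$. The values $d\ge2$ from pulls of $i$ therefore sum to at most $\sum_{1\le n\le x}(x/n)^{4/5}\le5L_i/\epsilon^2$.

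It remains to sum $L_i$. If $z_i>\xi_i$, then $z_i^7\ge\xi_i^4$. So in all cases $\max\{\xi_i,z_i\}\le\xi_i+\xi_i^{-4}z_i^8$. Within one cell, the numbers $\xi_i^{-4}\le1$ are the successive increments of $W_i$. If cell $h$ holds $\kappa_h$ arms, comparison with $\int w^{-1/2}\,dw$ gives
\[
\sum_{i:\ h_i=h}\xi_i^{-4}z_i^8=\sqrt{Q_h}\sum_{i:\ h_i=h}\frac{\xi_i^{-4}}{\sqrt{W_i}}
\le2\sqrt{Q_h\kappa_h}\le Q_h+\kappa_h .
\]
Hence $\sum_iL_i\le8\sum_i\xi_i+12\epsilon^2S$. By \eqref{eq:wald},
\begin{equation}\label{eq:high}
\E\sum_{\text{calls}}d\,\one\{d\ge2\}\le C\epsilon^{-2}\,\E K'+60\,\E S .
\end{equation}
Substituting \eqref{eq:low} and \eqref{eq:high} into \eqref{eq:split} proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:screen}}

Using the Stage I statistics at time $t$, define the amounts by which the intervals miss:
\[
v_j(t)=\bigl(|\hat r_j-r_j|-w_j\bigr)_+,\qquad v(t)=\sum_{j\le K_t}v_j(t),\qquad V_T=\sum_{t\le T}v(t).
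\]

\paragraph{Step 1: the total miss.}
We show that, in every reactive environment,
\begin{equation}\label{eq:miss}
\E V_T\le C_0\,\E B_T .
\end{equation}
This estimate is akin to ratio inequalities for martingales \citep{kikuchi}, and we prove it directly. Fix arm $j$, and let $X_1,X_2,\dots$ be its screening table. For $l\ge0$ put
\[
\zeta_l=2^{-l/2}\max_{2^l\le m<2^{l+1}}\Bigl|\sum_{s=2^l}^m(X_s-r_j)\Bigr| .
\]
If $w_j=1$, then $v_j(t)=0$. Otherwise let $n=n_j\le t$, with $2^k\le n<2^{k+1}$. We have $|\hat r_j-r_j|\le n^{-1}\sum_{l\le k}2^{l/2}\zeta_l$ and $\log(et/2^l)\le(k-l+2)\log(et/n)$. The terms with $\zeta_l^2\le\log(et/2^l)$ therefore contribute at most
\[
\sqrt{\log(et/n)/n}\ \sum_{m\ge0}2^{-m/2}\sqrt{m+2}\ \le\ w_j .
\]
Here the series is at most $(2+\sqrt2)\sqrt{3+\sqrt2}<8$ by Jensen's inequality. Each remaining term is at most $2^{-l/2}\zeta_l$ and occurs only while $t<2^l\exp(\zeta_l^2)$. If $\bar n_j$ is the final number of screening pulls of $j$, summing over $t$ gives
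\[
\sum_{t}v_j(t)\le\sum_{l\ge0}\one\{\bar n_j\ge2^l\}\,2^{l/2}\,\zeta_l\exp(\zeta_l^2).
\]

Apply freshness at entry $2^l$. The conditioning determines the event $\{\bar n_j\ge2^l\}$, and on this event the conditional mean of $\zeta_l\exp(\zeta_l^2)$ is at most $C$ by \eqref{eq:hoeff}. Hence $\E\sum_tv_j(t)\le C\,\E\sqrt{\bar n_j}$. The $m$th screening pull of an arm adds at least $m^{-1/2}$ to $B$, so $\sum_j\sqrt{\bar n_j}\le B_T$. This proves \eqref{eq:miss}.

\paragraph{Step 2: the regret of Stage I.}
Fix $t$, write $*=i^*(t)$, and let $w=\max_{j\in\mathcal C_t}w_j$. Take $j\in\mathcal C_t\setminus\{*\}$. If $*\in\mathcal C_t$, then $\UCB_*\le\LCB_*+2w\le\UCB_j+2w$. If not, then $\UCB_*<\max_i\LCB_i\le\UCB_j$. Also $r_*\le\UCB_*+v_*(t)$ and $\UCB_j\le r_j+v_j(t)+2w$. In both cases,
\begin{equation}\label{eq:plaus}
r_*-r_j\le4w+v(t).
\end{equation}
If $\mathcal C_t=\{j\}$ with $j\ne*$, then $j$ has the largest lower confidence bound. So $\LCB_j>\UCB_*$ and $r_*-r_j\le v(t)$. Summing over screening pulls and free pulls gives $R^{\mathrm I}_T\le4B_T+V_T$. The first assertion now follows from \eqref{eq:miss}.

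\paragraph{Step 3: the screening cost.}
A screening pull at time $t$ requires $B_{t-1}\le\Phi_t$ and $K_t\ge2$. The latter implies $\Phi_t\ge\alpha_{\tau_2}=1$. Since widths are at most one,
\begin{equation}\label{eq:budget}
B_T\le2\Phi_T .
\end{equation}

Now fix a realization and any $\lambda\in(0,1]^T$. Consider a screening pull of arm $i$ at time $t$, which adds $w=w_i$ to $B$. Then $\gamma_i(t)\le4w+v(t)$. Indeed, use \eqref{eq:plaus} with $j=i$ if $i\ne*$, and with any other plausible arm if $i=*$. With $A=4+2C_0$, at least one of the following holds:
\[
w\le\lambda_t,\qquad w\le v(t)/(2C_0),\qquad w\ge g_i(\lambda)/A .
\]
This is because $\max\{\lambda_t,\gamma_i(t)\}\le Aw$ when the first two fail.

We bound the cost of the third case for one arm. Put $g=g_i(\lambda)\le1$ and $L=2+\log_+(Tg^2)$. After $n\ge1$ screening pulls,
\[
w\le8\sqrt{L/n}+8\sqrt{\log_+\bigl(1/(ng^2)\bigr)/n}.
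\]
So $w\ge g/A$ forces $n\le64A^2L/g^2$. Including the first pull, the total cost is at most
\[
1+\frac{128AL}{g}+\frac8g\int_0^1\sqrt{\frac{\log(1/x)}{x}}\,dx\ \le\ C_1\psi_T(g),
\]
where we may take $C_1\ge1$.

Take the infimum over $\lambda$ and combine with \eqref{eq:budget}. For every integer $m$,
\[
B_{T\wedge m}\le\min\{2\Phi_T,\,C_1\Gamma_T\}+V_{T\wedge m}/(2C_0).
\]
The experiment stopped at $T\wedge m$ is again reactive, so \eqref{eq:miss} applies to it. Since $B_{T\wedge m}\le m$, we may subtract to get $\E B_{T\wedge m}\le2\,\E\min\{2\Phi_T,C_1\Gamma_T\}$. Monotone convergence completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\sigma$ be the last time at which Stage II acts, with $\sigma=0$ and $\Phi_0=0$ if it never does. Stage II acts at time $t$ only if $B_{t-1}>\Phi_t$, so $\Phi_\sigma\le B_T$. Its pulls with $\alpha_t=1$ cost at most $\Phi_\sigma$. Every other pull of Stage II is a call with $\epsilon\le\alpha_t$, so $\sum_\epsilon\epsilon S_\epsilon\le\Phi_\sigma$.

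At least two arms are present at each call, so $K^{(\epsilon)}\le2\sum_{i\ge2}\one\{i\le K^{(\epsilon)}\}$. For fixed $i$, the numbers $1/\epsilon$ with $i\le K^{(\epsilon)}$ are distinct powers of two. Their sum is at most twice the largest, and the largest is below $2/\alpha_t$ for some $t\in[\tau_i,\sigma]$ with $\alpha_t<1$. By Lemma~\ref{lem:rate} with $m=\sigma$,
\[
\sum_\epsilon K^{(\epsilon)}/\epsilon\le8\sum_{i=2}^{K_\sigma}\max\bigl\{1/\alpha_t:\tau_i\le t\le\sigma,\ \alpha_t<1\bigr\}\le8\Phi_\sigma .
\]
Summing Proposition~\ref{prop:level} over $\epsilon$ gives $\E R_T^{\mathrm{II}}\le C\,\E\Phi_\sigma\le C\,\E B_T$. Proposition~\ref{prop:screen} now gives the first assertion. The second follows from Lemma~\ref{lem:rate} and the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Corollary~\ref{cor:gap}}

If $K_T=1$, then $\Phi_T=0$. Suppose that $K_T\ge2$, and take $\lambda_t=\lambda>0$. Rank the arms by mean, breaking ties by arrival order. For each $i$, choose a time $t$ with $K_t\ge2$ that minimizes $\gamma_i(t)$. If $i$ is not the leader at that time, then $\gamma_i(t)\ge\Delta_i$. If it is, then $\gamma_i(t)=\gamma_j(t)\ge\Delta_j$ for the runner-up $j$.

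An arm is runner-up to at most one leader, because two arms rank above it once that leader is replaced. Each $\Delta_j$ is therefore used at most twice, and
\[
\Gamma_T\le\lambda T+2\sum_{i\ne i^*(T)}\psi_T\bigl(\max\{\lambda,\Delta_i\}\bigr).
\]
Letting $\lambda\downarrow0$ on each realization covers $\lambda=0$. Now apply Theorem~\ref{thm:main}. \qed

\section{Proofs for Section~\ref{sec:lower}}

We use the divergence decomposition \citep[Lemma~15.1]{book}: if two instances differ only in the law of arm $j$, the relative entropy between the laws of the histories equals the expected number of pulls of $j$ under the first instance times the relative entropy between its two reward laws. For Bernoulli laws with $q\in[1/4,3/4]$,
\begin{equation}\label{eq:kl}
\kl(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{16}3(p-q)^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:schedule}}

For $l\ge0$, let group $l$ consist of the arms $i\ge2$ with $2^l\le T-\tau_i+1<2^{l+1}$. Let $a_l$ be its size and $\delta_l=\min\{1,\sqrt{a_l/2^l}\}$. The rate $\rho_t$ is at most the sum of the peak rates of the separate groups, and $x\mapsto\min\{1,\sqrt x\}$ is subadditive. The peak rate of group $l$ vanishes outside the last $2^{l+1}$ times. Integrating \eqref{eq:weak} for each group gives
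\[
\Phi_T\le\sum_l\min\bigl\{2^{l+1},\,2\sqrt{a_l2^{l+1}}\bigr\}\le3\sum_l2^l\delta_l .
\]

Choose the parity of $l$ that carries at least half of the last sum. Go through the nonempty groups of this parity in decreasing order of $l$. Keep the first, and keep a later one if its $\delta_l$ is at least twice that of the last group kept. The groups skipped directly after a kept group $l$ contribute at most $\frac23\,2^l\delta_l$. Therefore
\[
\sum_{l\text{ kept}}\delta_l\le2,\qquad \sum_{l\text{ kept}}2^l\delta_l\ge\Phi_T/10 .
\]

Give arm $1$ mean $1/2$, and give mean $0$ to all other arms outside the kept groups. We assign means to the kept groups in order of arrival. For a kept group $l$, consider the window $\mathcal W_l=\{t:2^{l-1}<T-t+1\le2^l\}$, which has at least $2^{l-1}$ elements. Group $l$ is present throughout this window, and later kept groups arrive after it. Their means therefore do not affect the regret in it.

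Let $\theta$ be the largest mean assigned so far and $\eta=\delta_l/10$. In the null assignment, every arm of group $l$ has mean $\theta-\eta$. In alternative $j$, arm $j$ of the group has mean $\theta+\eta$ instead. These means stay in $[0.4,0.7]$. Let $F_j$ be the fraction of $\mathcal W_l$ spent on arm $j$, and let $F$ be the sum of the $F_j$ over the group.

If $\E_0F\ge1/4$, the null assignment has expected regret at least $\eta|\mathcal W_l|/4$ in the window. Suppose instead that $\E_0F<1/4$. The group receives at most $2^{l+1}$ pulls, so Pinsker's inequality, concavity and \eqref{eq:kl} give
\[
\frac1{a_l}\sum_j\E_jF_j\le\frac14+\sqrt{\frac{2^{l+1}}{2a_l}\cdot\frac{64\eta^2}{3}}\le\frac14+\sqrt{\frac{64}{300}}<\frac34 .
\]
Some alternative then has expected regret at least $\eta|\mathcal W_l|/4$ in the window. Fix an assignment with this property and continue. The windows are disjoint, so $\E R_T\ge\sum_{l\text{ kept}}2^l\delta_l/80\ge\Phi_T/800$. \qed

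\subsection{Proof of Theorem~\ref{thm:elim}}

Let $\Delta^2=\frac3{64}(K/T)\log J$, so that $J\Delta\le1/2$, and put $\theta_k=\frac14+(k-1)\Delta$. In block $k$ the new arms are Bernoulli with mean $\theta_k$, except for a uniformly chosen \emph{special} arm with mean $\theta_k+\Delta$. As soon as a special arm is discarded at the end of its own block, the environment gives all later arms reward $0$. Every later pull then has regret at least $\Delta$.

Condition on a past in which this has not happened before block $k$. Let $p$ be the conditional probability that it happens at the end of block $k$. Compare with the experiment in which the special arm is drawn in the same way but also has mean $\theta_k$. There it is discarded with probability $p_0\ge1/2$, and its expected number of pulls in the block is at most $T/(2sJ)=T/K$. Apply data processing to the joint law of the special arm, the history of the block and the retained set, as in \citet{garivier}. With \eqref{eq:kl}, this gives
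\[
\tfrac12\log(1/p)-\log2\ \le\ \kl(p_0,p)\ \le\ \frac TK\cdot\frac{16}3\Delta^2=\tfrac14\log J .
\]
Hence $p\ge1/(4\sqrt J)$. The switch therefore occurs within the first $J/2$ blocks with probability at least $1-e^{-\sqrt J/8}\ge1/2$. It follows that
\[
\E R_T\ge\frac{\Delta T}4=\frac{\sqrt3}{32}\sqrt{KT\log J}\ge\frac1{20}\sqrt{KT\log J}.
\]
Since $J=K/(2s)$, this is the assertion. \qed

\subsection{Proof of Theorem~\ref{thm:index}}

Let $\Delta=\frac14\sqrt{(\log J)/n_0}$ and $b_t=\sqrt{f_t(n_0)/n_0}$. Since $\Delta T=\frac14\sqrt{KT\log J}$, it suffices to obtain regret $\Delta T/24$. For large $n_0$, all the means below lie in $[0,1]$.

\paragraph{Case 1: $b_t\le\Delta$ for all $t>T/2$.}
Arms arriving in the first half have reward $0$. In the second half the environment releases pairs. Pair $k$ consists of an \emph{anchor} with constant reward $\frac12+k\Delta$ and a Bernoulli \emph{challenger} with mean $\frac12+(k+1)\Delta$. Pair $1$ arrives in block $J/2+1$. Call a block \emph{successful} if the latest challenger ends it with more than $n_0$ pulls in total. The next pair arrives after a successful block, and two arms with reward $0$ arrive after any other block.

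The latest challenger exceeds every other arm by at least $\Delta$. Each unsuccessful block of the second half therefore costs at least $n_0\Delta$.

Call a challenger \emph{unlucky} if the average of the first $n_0$ entries of its reward table is more than $2\Delta$ below its mean. After $n_0$ pulls its index stays below that of its anchor, so it is never pulled again and no block is successful after its arrival. Challengers are unlucky independently. For fixed $J$ and $n_0\to\infty$, the central limit theorem shows that each of these probabilities tends to $\Prob(N(0,1)>\sqrt{\log J})$. This limit exceeds $4/J$ for large $J$.

For large $n_0$, the expected number of successful blocks is thus at most $J/4$. The second half has $J/2$ blocks, so $\E R_T\ge(J/4)\,n_0\Delta=\Delta T/8$.

\paragraph{Case 2: $b_s>\Delta$ for some $s>T/2$.}
For large $J$, regularity gives $f_t(n_0)\ge(\log J)/64-1\ge(\log J)/100$ for all $t>T/2$. Hence $b_t\ge2\Delta/5$ for these $t$. Let arm $1$ have constant reward $\frac12$, and let all other arms have constant reward $\frac12-\Delta/6$.

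Suppose that the other arms receive fewer than $T/4$ pulls in total. The last pull of arm $1$ then occurs at a time $t>3T/4$, after at least $4n_0$ earlier pulls of that arm. Its index is at most $\frac12+b_t/2$. At least $K/2$ other arms are present, so one of them has at most $n_0$ pulls. The index of that arm is at least $\frac12-\Delta/6+b_t>\frac12+b_t/2$, a contradiction. Hence $R_T\ge\Delta T/24$. \qed

\end{document}
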